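# Near-Minimal Sufficient Statistics Using Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal sufficient statistic of a finite family of distributions is obtained by merging outcomes with proportional likelihoods, a rule that any perturbation can defeat. We ask how to compute a small statistic that is approximately sufficient for *every* member of the family. Suppose that some statistic with $k$ values satisfies the Fisher–Neyman factorization up to Hellinger error $\epsilon$. For any fixed $\beta>0$, we compute in polynomial time a statistic with at most $(1+\beta)k$ values and error $O(\epsilon)$. The constant depends only on $\beta$, and no separation or conditioning is assumed. With exactly $k$ values, every constant factor is NP-hard. If only the Le Cam deficiency of the unknown statistic is small, approximate factorization may need exponentially many values. For that case, a linear program gives deficiency $O(\epsilon/\gamma)$ with $k^{1+\gamma}$ values, up to a polynomial in $1/\epsilon$ and a logarithm of the family size. The order of this trade-off is optimal for the relaxation.

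**Keywords.** Sufficient statistics, Le Cam deficiency, feature quantization, semidefinite programming, linear programming, spectral sparsification.

## 1 Introduction

A finite statistical experiment consists of distributions $P_1,\dots,P_N$ on $[n]=\{1,\dots,n\}$, which we store as the rows of a matrix $M$. A statistic $\phi:[n]\to[k]$ is *sufficient* if
$$P_\theta(x)=g_\theta(\phi(x))\,h(x)\quad\text{for all }\theta,x,$$
for some nonnegative functions $g_\theta$ and $h$. The smallest one groups the proportional columns of $M$ [19]. If $M$ is estimated, or the model is slightly misspecified, then typically no two columns are proportional and nothing is compressed.

Sufficiency can be relaxed in two natural ways. The *factorization error* of $\phi$ is
$$\operatorname{err}(\phi)=\min_{h\ge0}\ \max_\theta\ \min_{g\ge 0}\ \Big\|\sqrt{P_\theta}-\sqrt{(g\circ\phi)\,h}\Big\|_2 .$$
The second relaxation also applies to randomized statistics, that is, to $n$-by-$k$ stochastic matrices $E$. The *deficiency* of $E$ [18] is
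$$\operatorname{def}(E)=\min_{D}\ \max_\theta\ \operatorname{TV}(P_\theta ED,\,P_\theta),$$
where the decoder $D$ is a $k$-by-$n$ stochastic matrix. For any loss with values in $[0,1]$, a decision rule can be replaced by one that sees only the statistic, with risk larger by at most $\operatorname{def}(E)$ under every $\theta$.

These criteria describe several learning tasks:

- In feature quantization, $\theta$ is a label and $x$ is a categorical feature. The maximum over $\theta$ protects rare classes and covers any later change of the class proportions.
- In representation learning, deficiency measures the quality of features before the downstream task is known [2, 24].
- In state aggregation, the $P_\theta$ are the next-state distributions of a controlled Markov chain. The factorization says that observations are emitted from $k$ disjoint blocks.

We study the following problem.

> (Near-Minimal Sufficiency) *Given $M$ and $\epsilon$, let $k$ be the least number of values of a statistic whose factorization error, or whose deficiency, is at most $\epsilon$. Find in polynomial time a statistic with about $k$ values and error $O(\epsilon)$, with a constant independent of $k$, $n$ and $N$.*

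**Notation.** Stochastic matrices have rows summing to one, and $\operatorname{TV}$ is half the $\ell_1$ distance. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\ge$ for the entrywise order and $\succeq$ for the semidefinite order. Logarithms are natural. Convex programs and eigenvalue decompositions are treated as solved exactly.

Let $\psi_\theta=\sqrt{P_\theta}$, viewed as a unit column vector. A *block projection* is the orthogonal projection onto the span of some nonnegative vectors with disjoint supports. Thus $\operatorname{err}(\phi)$ is the least value of $\max_\theta\|(I-\Pi)\psi_\theta\|$ over block projections with at most one vector in each cell of $\phi$.

The measure $Q=(\Pi\psi_\theta)^2$ is reproduced exactly by the decoder that samples from $h$ within each cell. Moreover, $\|P_\theta-Q\|_1\le2\|(I-\Pi)\psi_\theta\|$ by Cauchy–Schwarz. Hence
$$\operatorname{def}(\phi)\le 2\operatorname{err}(\phi).\tag{1}$$

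### 1.1 Clustering Approaches to Approximate Sufficiency

Hayashi and Tan [15] determine the asymptotic size of approximately sufficient statistics for regular parametric models. For an arbitrary matrix $M$, the usual approach is to fix a prior on $\theta$ and cluster the posteriors, as in the information bottleneck [23]. Chaudhuri and McGregor [8] give approximation algorithms for such clustering. Closest to our problem, Charikar and Hu [7] approximate orthogonal nonnegative matrix factorization within a constant factor in Frobenius norm. Applied to the vectors $\psi_\theta$, their algorithm controls the mean squared factorization error.

Three difficulties remain:

1. Passing from the mean over $\theta$ to the maximum can cost a factor $\sqrt N$. One can mix the solutions for many priors, but this randomizes the statistic and multiplies its size by the number of solutions.
2. Algorithms for socially fair clustering [20] control a maximum over groups, but need a metric shared by all groups. Here each $\theta$ compares outcomes along its own coordinate.
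3. A statistic can have small deficiency even though the posteriors have no good clustering of comparable size (Example 1).

We know of no earlier algorithm that solves the problem above for either criterion.

### 1.2 Contribution and Outline of the Paper

Section 2 settles the problem for the factorization error:

- A semidefinite program gives a deterministic statistic with at most $(1+\beta)k$ values and error $O(\beta^{-5}\epsilon)$ (Theorem 1).
- The additional values are necessary. With exactly $k$ values, no constant factor is achievable for either criterion unless P = NP (Theorem 3).

Section 3 assumes only that the deficiency is at most $\epsilon$:

- The same algorithm gives $(1+\beta)k$ values and deficiency $O\big(\beta^{-5}\sqrt{\epsilon\log(k/\epsilon)}\big)$ (Theorem 4).
- A linear program gives deficiency $5\epsilon/\gamma$, with a size that grows with $k$ as $k^{1+\gamma}$ (Theorem 5). No rounding of this program improves the order of the trade-off (Theorem 6).

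The main technical step is a rounding theorem that holds in the semidefinite order (Theorem 2). Our results are theoretical, and the constants have not been optimized.

## 2 Approximating the Fisher–Neyman Factorization

Let $\mathcal Y$ be the set of symmetric $n$-by-$n$ matrices with $Y\ge0$ and $0\preceq Y\preceq I$. Consider the program
$$\min_{Y\in\mathcal Y}\ \operatorname{tr}Y\quad\text{such that}\quad \psi_\theta^T(I-Y)\psi_\theta\le\epsilon^2\ \text{ for all }\theta.\tag{2}$$
The set $\mathcal Y$ is a variant of the $k$-means relaxation of Peng and Wei [21]. We leave the row sums free because $h$ is unknown. Every block projection belongs to $\mathcal Y$, and its trace is its number of blocks.

**Algorithm 1** (Computing an approximately factorizing statistic)

*Input:* $M$, a tolerance $\epsilon$, and $\beta\in(0,1]$.
*Output:* A deterministic statistic $\phi$.

1. Compute an optimal solution $Y$ of (2).
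2. Form $v>0$ from the Perron vectors of the irreducible blocks of $Y$, so that $Yv\le v$.
3. Compute the sets of Theorem 2 and use them as the cells of $\phi$. Add any uncovered outcomes to one cell, creating it if there is none.

**Theorem 1.** *Suppose that some statistic with $k$ values has factorization error at most $\epsilon$. Then Algorithm 1 returns, in deterministic polynomial time and without knowing $k$, a statistic $\phi$ with at most $(1+\beta)k$ values such that*
$$\operatorname{err}(\phi)\le C\beta^{-5}\epsilon,$$
*where $C$ is an absolute constant.*

This follows from the next result, which does not refer to the experiment at all.

**Theorem 2.** *Let $Y\in\mathcal Y$, let $v>0$ satisfy $Yv\le v$, and let $\beta\in(0,1]$. In deterministic polynomial time, one can find at most $(1+\beta)\operatorname{tr}Y$ disjoint subsets of $[n]$ such that the projection $\Pi$ onto the span of the restrictions of $v$ to these sets satisfies*
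$$I-\Pi\ \preceq\ C^2\beta^{-10}\,(I-Y).$$
*If $Yv=v$, the sets cover $[n]$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* The block projection of the given statistic is feasible for (2), so $\operatorname{tr}Y\le k$. Take $h=v^2$ on the covered outcomes and $h=0$ elsewhere, and evaluate the inequality of Theorem 2 at each $\psi_\theta$. ∎

**Remark 1** (Clustering in spectral norm). Let the rows of $A$ be data points, and let $\sigma_k$ be the minimum of $\|A-B\|$ over matrices $B$ with at most $k$ distinct rows. This norm measures noise in the clustering model of Kumar and Kannan [17], and projection followed by $k$-means achieves $O(\sqrt k)\,\sigma_k$; see [1].

Instead, minimize $\|A^T(I-Y)A\|$ over $Y\in\mathcal Y$ with $Y\mathbf 1=\mathbf 1$ and $\operatorname{tr}Y\le k$. The averaging projection of the best clustering has value at most $\sigma_k^2$. Theorem 2 with $v=\mathbf 1$ then gives at most $(1+\beta)k$ clusters with $\|A-\Pi A\|\le C\beta^{-5}\sigma_k$.

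The slack $\beta$ in Theorem 1 cannot be removed.

**Theorem 3.** *For every fixed $\epsilon>0$, it is NP-hard, given $M$ and $k$, to distinguish between the following cases:*

*(a) some deterministic statistic with $k$ values has factorization error and deficiency at most $\epsilon$;*

*(b) every statistic with $k$ values, randomized or not, has deficiency at least $1/12$.*

*Proof.* See Appendix B. ∎

By (1), every deterministic statistic with $k$ values has factorization error at least $1/24$ in case (b).

## 3 Handling Statistics That Do Not Factorize

We now compete with an arbitrary randomized statistic of small deficiency.

### 3.1 Analysis with a Deterministic Statistic

Algorithm 1 still applies if its tolerance is increased.

**Theorem 4.** *Suppose that some randomized statistic with $k$ values has deficiency at most $\epsilon\in(0,1/2]$. Run Algorithm 1 with tolerance $\epsilon'=2\sqrt{\epsilon\log(e^2k/\epsilon)}$. Its output has at most $(1+\beta)k$ values and deficiency at most $2C\beta^{-5}\epsilon'$.*

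*Proof.* See Appendix C. ∎

Some dependence on $k$ is unavoidable for any method that proceeds through a factorization.

**Example 1.** Let $b\ge4$ be even and let $\theta$ range over $[b]^L$. Draw $t$ uniformly from $\{0,\dots,L-1\}$. The observation is the prefix $(\theta_1,\dots,\theta_t)$, together with a uniformly random set $A\subset[b]$ of size $b/2$ that contains $\theta_{t+1}$.

The statistic that discards $A$ has at most $b^L$ values. From a prefix of length $t\ge1$, a decoder can generate an exact observation of level $t-1$. The deficiency is therefore at most $1/L$.

Now give $\theta$ the uniform prior. Let $p(x)$ be the probability of the outcome $x$, and let $u_x$ be the square root of its posterior. A factorization approximates all the $u_x$ in a cell by multiples of one nonnegative unit vector $u$. Each $x$ thus contributes at least $p(x)(1-\langle u,u_x\rangle^2)$ to the mean squared error.

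If two outcomes both have squared inner product above $7/8$ with $u$, then $\langle u_x,u_{x'}\rangle>3/4$. This forces equal prefixes and $|A\cap A'|>3b/8$. By Hoeffding's inequality, such outcomes have total probability at most $e^{-b/16}$ in each cell. Hence a statistic with $m$ values has squared error at least $(1-me^{-b/16})/8$. Factorization error below $1/4$ requires more than $e^{b/16}/2$ values.

### 3.2 Analysis with a Randomized Statistic

To avoid factorizing, we relax the product $X=ED$ directly:
$$
\begin{aligned}
\min_{X,\,w}\quad&\textstyle\sum_j w(j)\\
\text{such that}\quad&X\text{ is an $n$-by-$n$ stochastic matrix},\\
&\operatorname{TV}(P_\theta X,P_\theta)\le\epsilon\ \text{ for all }\theta,\\
&X(i,j)\le w(j)\ \text{ for all }i,j.
\end{aligned}\tag{3}
$$
If $E$ has $k$ values and deficiency at most $\epsilon$, then $X=ED$ and $w(j)=\max_zD(z,j)$ are feasible, with value at most $k$.

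Self-representation programs with such domination constraints are used for separable nonnegative matrix factorization [4, 12]. In particular, Gillis and Luce [14] minimize the total weight at a prescribed error, with no rank constraint. In that setting the large weights identify the answer. Here all the weights may be small, so we use them to draw a random codebook, as in soft covering [10, 26].

**Algorithm 2** (Computing a statistic of small deficiency)

*Input:* $M$, $\epsilon\in(0,1/2]$ and $\gamma\in(0,1]$.
*Output:* A randomized statistic $E$ and a decoder $D$.

1. Solve (3), and let $\kappa$ be its value. Set
$$\nu=\frac{\epsilon}{\kappa}\,w\,\big(I-(1-\epsilon)X\big)^{-1},\qquad K=\frac\kappa\epsilon,\qquad \Gamma=e\Big(\frac{e^3K}{\epsilon}\Big)^{\gamma}.$$
2. Set $m=\lceil K\epsilon^{-2}(\Gamma+10\log(2N))\rceil$. If $m\ge n$, return the identity. Otherwise draw $c_1,\dots,c_m$ independently from the distribution $\nu$.
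3. Let $E(i,\ell)$ be proportional in $\ell$ to $X(i,c_\ell)/\nu(c_\ell)$. If these numbers all vanish, choose row $i$ arbitrarily. Set $D(\ell,\cdot)=X(c_\ell,\cdot)$.

**Theorem 5.** *Suppose that some randomized statistic with $k$ values has deficiency at most $\epsilon$, or merely that (3) has value at most $k$. Then Algorithm 2 runs in polynomial time and returns a statistic with*
$$O\Big(k\,\epsilon^{-3}\big((k/\epsilon^2)^\gamma+\log N\big)\Big)$$
*values. With probability at least $1/2$, its deficiency is at most $5\epsilon/\gamma$.*

*Proof.* See Appendix D. ∎

**Remark 2** (Verification). The error of the returned pair $(E,D)$ can be computed. Repeating the sampling until the bound holds gives a Las Vegas algorithm.

The next result shows that, relative to the value of (3), an exponent $1+\gamma$ costs a factor of order $1/\gamma$ in the deficiency.

**Theorem 6.** *Let $L\ge2$ be an integer, let $0<\epsilon\le1/L$, and let $q>\max(L,3)$ be prime. There is an experiment with $N=q^L$ for which (3) has value at most $Lq^{L-1}$, while every randomized statistic of deficiency at most $L\epsilon/128$ has at least $c_Lq^L$ values. Here $c_L>0$ depends only on $L$.*

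*Proof.* See Appendix E. ∎

## 4 Conclusion and Further Work

The worst-case Fisher–Neyman error can be approximated within a constant factor if any fixed fraction of additional values is allowed, and not otherwise unless P = NP. Le Cam deficiency also admits a constant factor, with a larger statistic. Two questions remain open:

- What is the right dependence on $\beta$ in Theorem 2?
- Can deficiency $O(\epsilon)$ be achieved in polynomial time with $O(k)$ values? Example 1 and Theorem 6 exclude our two relaxations, but not other methods.

## A Proof of Theorem 2

We select few centers, route every outcome fractionally to the centers, and then make the assignment integral. The first and last steps use the barrier method of Batson, Spielman and Srivastava [3].

The first lemma combines three known variants of that method: two families of matrices [5], terms of arbitrary rank [6], and a potential that depends on the trace instead of the dimension [9]. We prove the combination that we need.

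**Lemma 1.** *Let $\zeta\in(0,1]$ and $1\le d\le r$. Let $a_1,\dots,a_n\in\mathbb R^d$ satisfy $\sum_ca_ca_c^T=I$. Let $B_1,\dots,B_n\succeq0$ have a nonzero sum $H$, with $H\preceq I$ and $\operatorname{tr}H\le2r$. In polynomial time one can find weights $s_c\ge0$, at most $(1+2\zeta)r$ of them nonzero, such that*
$$\sum_cs_ca_ca_c^T\succeq I,\qquad\sum_cs_cB_c\preceq20\zeta^{-2}I.$$

*Proof.* If $r\ge n$, take all weights equal to one. Otherwise start from $A=0$, $B=0$, $\ell=-(1+\zeta)r$ and $u=8r/\zeta$. Each step increases $\ell$ by $1$ and $u$ by $\sigma=4/\zeta$, and adds $ta_ca_c^T$ to $A$ and $tB_c$ to $B$, for some $c$ and $t>0$. We maintain $A\succ\ell I$, $B\prec uI$ and
$$\Phi=\operatorname{tr}(A-\ell I)^{-1}\le\frac1{1+\zeta},\qquad\Psi=\operatorname{tr}\big(H(uI-B)^{-1}\big)\le\frac\zeta4 .$$
These conditions hold initially.

Since $\Phi<1$, we have $A\succ(\ell+1)I$. Put $R_0=(A-\ell I)^{-1}$ and $R=(A-(\ell+1)I)^{-1}$, and let $\Delta=\operatorname{tr}R-\Phi=\operatorname{tr}(RR_0)$. By the Sherman–Morrison formula, the step does not increase $\Phi$ if
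$$1/t\le L_c:=a_c^TR^2a_c/\Delta-a_c^TRa_c .$$
We have $\operatorname{tr}R^2=\Delta+\operatorname{tr}(R^2R_0)$, and $\Delta^2\le\Phi\operatorname{tr}(R^2R_0)$ by Cauchy–Schwarz. Therefore
$$\sum_cL_c\ge(1+\Delta)-(\Phi+\Delta)\ge\zeta/2 .$$

Put $G=((u+\sigma)I-B)^{-1}$, so that $\Psi\ge\operatorname{tr}(HG)+\sigma\operatorname{tr}(HG^2)$. If $t\operatorname{tr}(GB_c)<1$, then
$$0\prec(G^{-1}-tB_c)^{-1}\preceq G+\frac{t\,GB_cG}{1-t\operatorname{tr}(GB_c)} .$$
Hence the step preserves $B\prec uI$ and does not increase $\Psi$ if
$$1/t\ge U_c:=\frac{\operatorname{tr}(HGB_cG)}{\sigma\operatorname{tr}(HG^2)}+\operatorname{tr}(GB_c).$$
The required strict inequality holds because the first term is positive when $B_c\neq0$. Since $GHG\preceq G^2$, we have $\sum_cU_c\le1/\sigma+\Psi\le\zeta/2$.

Some $c$ therefore has $L_c>0$ and $L_c\ge U_c$, and we take $t=1/L_c$. After $\lfloor(1+2\zeta)r\rfloor$ steps, $A\succ(\ell+1)I\succeq\zeta rI$ and $B\prec(20r/\zeta)I$. Divide the weights by $\zeta r$. ∎

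The second lemma rounds a fractional assignment. It needs no bound on the individual vectors, because a few indices may be left out.

**Lemma 2.** *Let $\zeta\in(0,1]$. Let $z_1,\dots,z_n$ be random vectors in $\mathbb R^d$ with explicit finite supports and $\sum_x\mathbb E\,z_xz_x^T\preceq I$. In polynomial time one can find $J\subseteq[n]$ with $|J|\ge n-\zeta d$, and a value $\hat z_x$ in the support of $z_x$ for each $x\in J$, such that $\sum_{x\in J}\hat z_x\hat z_x^T\preceq(4/\zeta)I$.*

*Proof.* Write $Z_x=\mathbb E\,z_xz_x^T$. Initially, let $J$ consist of the indices with $Z_x=0$. We maintain
$$G=\Big((2+2/\zeta)I-\sum_{x\in J}\hat z_x\hat z_x^T-2\sum_{x\notin J}Z_x\Big)^{-1}\succ0,\qquad\operatorname{tr}G\le\zeta d/2,$$
which holds at the start.

Suppose that more than $\zeta d$ indices lie outside $J$. Since $\sum_x\operatorname{tr}(GZ_x)\le\operatorname{tr}G$, one of them has $\operatorname{tr}(GZ_x)\le1/2$. Let $G_1=(G^{-1}+2Z_x)^{-1}\preceq G$. Convexity of the trace of the inverse gives
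$$\Delta:=\operatorname{tr}G-\operatorname{tr}G_1\ge2\operatorname{tr}(G_1^2Z_x)>0.$$
The mean of $z_x^TG_1^2z_x/\Delta+z_x^TG_1z_x$ is thus at most $1$. Choose a value $\hat z_x$ for which this expression is at most $1$, and add $x$ to $J$. Then $\hat z_x^TG_1\hat z_x<1$. By the Sherman–Morrison formula, the new $G$ is positive definite and its trace is at most $\operatorname{tr}G_1+\Delta$, which is the old trace.

When the process stops, $G\succ0$ gives the claimed bound. ∎

**Proof of Theorem 2.** Set $\zeta=\beta/5$ and $r=\operatorname{tr}Y/(1-\zeta)$. Define
$$\pi(x)=v(x)^2,\qquad\omega(x,y)=v(x)Y(x,y)v(y),\qquad\eta(x)=\pi(x)-\sum_y\omega(x,y)\ge0 .$$
For $\psi\in\mathbb R^n$, write $f(x)=\psi(x)/v(x)$. Then
$$\mathcal E(\psi):=\psi^T(I-Y)\psi=\frac12\sum_{x,y}\omega(x,y)(f(x)-f(y))^2+\sum_x\eta(x)f(x)^2.\tag{4}$$

Let $V$ be spanned by the eigenvectors of $Y$ with eigenvalue at least $1-\zeta$. Its dimension $d$ is at most $r$. If $\psi=\psi'+\psi''$ with $\psi'\in V$ and $\psi''\perp V$, then
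$$\mathcal E(\psi)=\mathcal E(\psi')+\mathcal E(\psi''),\qquad\|\psi''\|^2\le\mathcal E(\psi'')/\zeta.\tag{5}$$
If $d=0$, the empty family works, so assume $d\ge1$. This is automatic when $Yv=v$.

Let $V_0\subseteq V$ be spanned by the eigenvectors with eigenvalue in $[1-\zeta,1)$. A semidefinite form on $V$ bounded by a multiple of $\mathcal E$ depends only on the component in $V_0$. We identify such a form with its matrix in an $\mathcal E$-orthonormal basis of $V_0$.

*Step 1: selecting centers.* Let $a_c$ be the $c$th row of a matrix whose columns form an orthonormal basis of $V$. Let $y_c$ be the $c$th column of $Y$, and define on $V$ the form
$$\mathcal E_c(\psi)=\frac12\sum_x\omega(x,c)(f(x)-f(c))^2 .$$
Let $B_c$ be block diagonal, with blocks $y_cy_c^T$ and $\mathcal E_c$. We have $\sum_cy_cy_c^T=Y^2$, and $\sum_c\mathcal E_c\le\mathcal E$ by (4). So $\sum_cB_c\preceq I$, with trace at most $\operatorname{tr}Y^2+d\le2r$.

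Apply Lemma 1, and write $\|\psi\|_s^2=\sum_cs_c\psi(c)^2$ and $b=20/\zeta^2$. We obtain
$$\|\psi\|_s\ge\|\psi\|\ \text{ and }\ \sum_cs_c\mathcal E_c(\psi)\le b\,\mathcal E(\psi)\quad(\psi\in V),\qquad\|Y\psi\|_s^2\le b\|\psi\|^2\quad(\psi\in\mathbb R^n).\tag{6}$$
Call $c$ a *center* if $s_c>0$.

For any $\psi=\psi'+\psi''$ as above, $Y\psi'\in V$ and $\|Y\psi'\|\ge\|\psi'\|/2$. Thus (6) gives $\|\psi'\|\le2\|Y\psi\|_s+2\sqrt b\,\|\psi''\|$. Together with (5), this yields
$$\|\psi\|^2\le8\|Y\psi\|_s^2+\Lambda\,\mathcal E(\psi),\qquad\Lambda=161/\zeta^3 .$$
Take $\psi$ to be the restriction of $v$ to a set $S$. Then $(Y\psi)(c)^2=\omega(S,c)^2/\pi(c)\le\omega(S,c)$, where sets as arguments denote sums. Hence
$$\pi(S)\le8\sum_cs_c\,\omega(S,c)+\Lambda\,\omega(S,[n]\setminus S)+\Lambda\,\eta(S).\tag{7}$$

*Step 2: routing outcomes to centers.* Form a network on $[n]$, with one additional sink for each center and one ground sink. From $x$, place an arc

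- to each $y\ne x$, with capacity $\Lambda\omega(x,y)$;
- to the sink of each center $c$, with capacity $8s_c\omega(x,c)$;
- to the ground, with capacity $\Lambda\eta(x)$.

By (7) and the max-flow min-cut theorem, there is a flow $F$ that carries a supply $\pi(x)$ from every $x$ to the sinks. Extend $f$ by the value $f(c)$ at the sink of $c$ and by $0$ at the ground. Let $\nabla_ef$ be the difference of $f$ along the arc $e$. By (4) and (6), for $\psi\in V$,
$$\sum_eF(e)(\nabla_ef)^2\le(2\Lambda+16b)\,\mathcal E(\psi)\le4\Lambda\,\mathcal E(\psi).\tag{8}$$

We convert this into a bound along paths, as in flow proofs of Poincaré inequalities [11, 22]. Paths may be long. However, a fixed fraction of the flow through each vertex originates there, and this will be enough.

Let $\tau(x)$ be the total flow out of $x$. The capacities give $\pi(x)\le\tau(x)\le(1+\Lambda)\pi(x)$. Consider the walk that leaves $x$ along $e$ with probability $F(e)/\tau(x)$, and let $T$ be its transition matrix restricted to $[n]$. Flow conservation gives
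$$\tau T=\tau-\pi\le\rho\,\tau,\qquad\rho=\Lambda/(1+\Lambda).$$
Therefore $\pi T^j\le\rho^j\tau$ for all $j\ge0$. In particular, the walk from $x$ almost surely ends at a sink $c(x)$, whose law is found by solving a linear system.

Start the walk from the measure $\pi$. The mass that crosses $e$ at step $j+1$ is at most $\rho^jF(e)$. Minkowski's inequality and (8) give, for $\psi\in V$,
$$\sum_x\pi(x)\,\mathbb E\big(f(x)-f(c(x))\big)^2\le\Big(\sum_{j\ge0}\rho^{j/2}\Big)^24\Lambda\,\mathcal E(\psi)\le C_1\mathcal E(\psi),\tag{9}$$
where $C_1=16\Lambda(1+\Lambda)^2=O(\zeta^{-9})$.

*Step 3: rounding the assignment.* By (9), Lemma 2 applies to the random linear functionals
$$\psi\mapsto\sqrt{\pi(x)/C_1}\,\big(f(x)-f(c(x))\big)$$
on $V_0$. It fixes a sink $\hat c(x)$ for every $x$ in a set $J$ that misses at most $\zeta r$ outcomes, and
$$\sum_{x\in J}\pi(x)\big(f(x)-f(\hat c(x))\big)^2\le(4C_1/\zeta)\,\mathcal E(\psi)\qquad(\psi\in V).\tag{10}$$

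For each center, form the set of outcomes assigned to it. Make each outcome outside $J$ a singleton. The number of sets is at most $(1+3\zeta)r\le(1+\beta)\operatorname{tr}Y$. Only the outcomes assigned to the ground are uncovered. If $Yv=v$, then $\eta=0$ and there are none.

The vector equal to $v(x)f(\hat c(x))$ on $J$, and to $\psi(x)$ elsewhere, lies in the range of $\Pi$. So (10) bounds $\|(I-\Pi)\psi\|^2$ for $\psi\in V$. For a general $\psi$, (5) gives
$$\|(I-\Pi)\psi\|^2\le2\|(I-\Pi)\psi'\|^2+2\|\psi''\|^2\le(8C_1/\zeta)\,\mathcal E(\psi),$$
and $8C_1/\zeta=O(\beta^{-10})$. ∎

## B Proof of Theorem 3

We use the following theorem of Håstad [16] and Zuckerman [27]. For every fixed $\alpha\in(0,1/2)$, it is NP-hard to distinguish $p$-vertex graphs with independence number at least $p^{1-\alpha}$ from those with independence number at most $p^\alpha$.

**Proof of Theorem 3.** Fix an integer $s\ge\max(2,\epsilon^{-2})$ and let $\alpha=1/(2s+2)$. The outcomes are the $p$ vertices and an extra outcome $0$. For each clique $A$ of size at most $s$, including the empty clique, let $P_A$ give mass $1/s$ to each vertex of $A$ and the remaining mass to $0$. The experiment has polynomial size. Set $a=\lceil p^{1-\alpha}\rceil$ and $k=p+1-a$.

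Suppose that there is an independent set of size $a$. Merge it with $0$, and let $h$ vanish on it. It meets each clique at most once. The resulting statistic has $k$ values, factorization error at most $s^{-1/2}$ and deficiency at most $1/s$.

Suppose instead that the independence number is at most $p^\alpha$. Let $X=ED$ come from any statistic with $k$ values, and let $\delta$ be its deficiency. Each row of $D$ has at most one entry above $1/2$, so at least $a-1$ vertices $x$ satisfy $X(x,x)\le1/2$. For large $p$, we have $a-1\ge(p^\alpha+1)^s$. By Ramsey's theorem, these vertices contain a clique $S$ of size $s$.

Let $\sigma$ be a row vector of independent uniform signs on $S$, zero elsewhere, and let $A$ be its positive set. Then $\sigma/s=P_A-P_{S\setminus A}+cP_\emptyset$ for some $|c|\le1$. Consequently,
$$6\delta\ge\|\sigma(I-X)\|_1/s\ge\sigma(I-X)\sigma^T/s .$$
The right-hand side has mean $s^{-1}\sum_{x\in S}(1-X(x,x))\ge1/2$. Hence $\delta\ge1/12$. ∎

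## C Proof of Theorem 4

By Theorem 2 and (1), it is enough to show that (2) with tolerance $\epsilon'$ has value at most $k$. We do so one prior at a time.

**Proof of Theorem 4.** By the minimax theorem, it suffices to find, for each prior $\lambda$, a block projection $\Pi$ of rank at most $k$ with $\sum_\theta\lambda_\theta\|(I-\Pi)\psi_\theta\|^2\le\epsilon'^2$.

Let $(E,D)$ have error at most $\epsilon$, and put $Q_\theta=P_\theta ED$. Consider the Markov chain $\theta\to Z\to U\to Z'$, where $\theta\sim\lambda$, $Z\sim P_\theta E$, and the next two steps apply $D$ and $E$.

Given $\theta$, the laws of $Z$ and $Z'$ are within $\epsilon$ in total variation, and so are their marginals. By coupling and Fano's inequality, the entropies of two such laws on $[k]$ differ by at most $\epsilon\log(ek/\epsilon)$. Hence
$$I(\theta;U)-I(\theta;Z')\le I(\theta;Z)-I(\theta;Z')\le2\epsilon\log(ek/\epsilon).$$

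Mutual information is convex in the channel, so some deterministic $\phi:[n]\to[k]$ has $I(\theta;\phi(U))\ge I(\theta;Z')$. Let $g_\theta$ be the law of $\phi(U)$ given $\theta$, and let $h(x)=\Pr(U=x\mid\phi(U)=\phi(x))$, with $h=0$ on cells of probability zero. Then
$$I(\theta;U)-I(\theta;\phi(U))=\sum_\theta\lambda_\theta\operatorname{KL}\big(Q_\theta\,\|\,(g_\theta\circ\phi)h\big)\ge\sum_\theta\lambda_\theta\Big\|\sqrt{Q_\theta}-\sqrt{(g_\theta\circ\phi)h}\Big\|^2 .$$
Also $\|\sqrt{P_\theta}-\sqrt{Q_\theta}\|^2\le2\epsilon$. The block projection of $(\phi,h)$ thus has mean squared error at most $4\epsilon+4\epsilon\log(ek/\epsilon)=\epsilon'^2$. ∎

## D Proof of Theorem 5

The distribution $\nu$ satisfies $\nu=\epsilon w/\kappa+(1-\epsilon)\nu X$. Therefore
$$X(i,j)\le K\nu(j)\ \text{ for all }i,j,\qquad\nu X\le(1+2\epsilon)\nu.\tag{11}$$
Fix $P=P_\theta$, and let $Q=PX$ and $R=PX^2$. Their densities $q$ and $r$ with respect to $\nu$ are at most $K$. Moreover, $\operatorname{TV}(Q,R)\le\epsilon$ and $\operatorname{TV}(P,R)\le2\epsilon$.

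The next lemma says that one step of $X$ rarely reduces the density by much.

**Lemma 3.** *If $(c,y)$ has law $Q(c)X(c,y)$, then $\Pr\big(q(c)>\Gamma r(y)\big)\le\epsilon/\gamma$.*

*Proof.* Let $\Delta=\log(q(c)/r(y))$. By (11),
$$\mathbb E\,e^{-\Delta}\le\sum_y(\nu X)(y)\,r(y)\le1+2\epsilon.$$

With $u(t)=t\log t$, we have $\mathbb E\Delta=\sum_j\nu(j)\big(u(q(j))-u(r(j))\big)$. Where $q\ge r$, the difference $u(q)-u(r)$ is at most $(q-r)\log(eK)$. Where $q<r$, it is at most $-u(r-q)$, because $u$ is superadditive. Writing $\delta=\operatorname{TV}(Q,R)$, Jensen's inequality gives
$$\mathbb E\Delta\le\delta\log(eK/\delta)\le\epsilon\log(eK/\epsilon).$$

The nonnegative variable $\Delta-1+e^{-\Delta}$ therefore has mean at most $\epsilon\log(e^3K/\epsilon)$. It exceeds $\gamma\log(e^3K/\epsilon)$ whenever $\Delta>\log\Gamma$. Markov's inequality completes the proof. ∎

**Proof of Theorem 5.** The size bound follows from $\kappa\le k$. Assume $m<n$, since the identity has deficiency zero. Define the vector
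$$\xi(c)=\Big(\big(P(i)X(i,c)/\nu(c)\big)_{i},\ \big(q(c)X(c,y)\big)_{y}\Big)\in\mathbb R^{2n}.$$
For $c\sim\nu$, its mean is $(P,R)$. Also $\|\xi(c)\|_1=2q(c)\le2K$, so $\mathbb E\|\xi(c)\|_1^2\le4K$. Put
$$F=\Big\|\frac1m\sum_\ell\xi(c_\ell)-(P,R)\Big\|_1 .$$

Let $\tilde E(i,\ell)=X(i,c_\ell)/(m\nu(c_\ell))$ be the encoder before normalization. The first block of coordinates contributes $\sum_iP(i)\|E(i,\cdot)-\tilde E(i,\cdot)\|_1$ to $F$, and the second contributes $\|P\tilde ED-R\|_1$. Hence $\|PED-R\|_1\le F$.

We first bound $\mathbb EF$. By (11), coordinate $i$ of the first block of $\xi$ has second moment at most $KP(i)^2$. This block contributes at most $\sqrt{K/m}$.

Split the second block according to whether $q(c)>\Gamma r(y)$. By Lemma 3, the part where this holds contributes at most $2\epsilon/\gamma$. In the other part, coordinate $y$ has second moment at most
$$\Gamma r(y)\cdot K\nu(y)\sum_cQ(c)X(c,y)=\Gamma K\,R(y)^2 ,$$
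so this part contributes at most $\sqrt{\Gamma K/m}$. By the choice of $m$, we get $\mathbb EF\le2\epsilon+2\epsilon/\gamma$.

Deleting the $\ell$th term of the sum changes $F$ by at most $\|\xi(c_\ell)\|_1/m$. The Doob martingale of $F$ thus has increments bounded by $4K/m$, each with conditional variance at most $4K/m^2$. Bernstein's inequality for martingales [13] gives
$$\Pr(F>\mathbb EF+\epsilon)\le\exp\Big(-\frac{m\epsilon^2}{8K+8K\epsilon/3}\Big)\le\frac1{2N}.$$
With probability at least $1/2$, every $\theta$ therefore satisfies
$$\operatorname{TV}(P_\theta ED,P_\theta)\le2\epsilon+\tfrac12(3\epsilon+2\epsilon/\gamma)\le5\epsilon/\gamma .\qquad∎$$

## E Proof of Theorem 6

The experiment observes a random walk at a random time. One further step of the walk is cheap for (3), while no level of the walk can be approximated by a few nonnegative rank-one matrices.

**Proof of Theorem 6.** Let $W$ be the transition matrix on $\mathbb F_q^L$ that adds $(u,u^2,\dots,u^L)$ for a uniform $u\in\mathbb F_q$. For $\theta\in\mathbb F_q^L$, let $P_\theta$ give mass $\epsilon W^t(\theta,y)$ to the outcome $(t,y)$, for $0\le t<L$. Put the remaining mass on an outcome $*$.

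Let $X$ move from level $t$ to level $t+1$ according to $W$, and send the last level and $*$ to $*$. This is feasible for (3), with value $1+(L-1)q^{L-1}\le Lq^{L-1}$.

Now suppose that a statistic with $m$ values has deficiency at most $L\epsilon/128$. For a level $t$, put $A=W^t$, and let $B$ be the block of $MED/\epsilon$ at that level. By averaging, we can choose $t$ so that
$$\sum_{\theta,y}|B(\theta,y)-A(\theta,y)|\le N/64 .$$

Let $g=q^t$. By Newton's identities, the first $t$ power sums of $t$ field elements determine them up to order. Every nonzero entry of $A$ thus lies in $[1/g,\,L!/g]$.

Weil's bound [25] states that $|\sum_ue^{2\pi ip(u)/q}|\le(\deg p-1)\sqrt q$ for every polynomial $p$ over $\mathbb F_q$ with $1\le\deg p<q$. The characters of $\mathbb F_q^L$ diagonalize $W$. So, for nonnegative vectors $a,b$ of sum at most one,
$$a^TAb\le1/N+L^Lg^{-1/2}\|a\|\,\|b\|.\tag{12}$$

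The matrix $B$ is a sum of at most $m$ terms $\mu\,ab^T$, where $a$ and $b$ are probability vectors and $\mu>0$ is the mass of the term. Call an entry *bad* if $B>2A$ there. The bad entries of $B$ have total mass at most $N/32$. Terms with at least $1/16$ of their mass on bad entries therefore have total mass at most $N/2$. The other terms have total mass at least $N/3$.

Fix one of these other terms. Let $a_0$ be the largest number such that the entries of $a$ that are at least $a_0$ sum to at least $1/4$. Obtain $a'$ from $a$ by setting the entries above $a_0$ to zero. Define $b_0$ and $b'$ in the same way.

The matrix $a'b'^T$ has mass at least $9/16$. It thus has mass at least $1/2$ on entries that are not bad, and $A\ge1/g$ on those entries. By (12),
$$\tfrac12\le g\,a'^TAb'\le1/q+L^L\sqrt{g\,a_0b_0},$$
so $a_0b_0\ge1/(16L^{2L}g)$.

The entries with $a(\theta)\ge a_0$ and $b(y)\ge b_0$ carry at least $1/16$ of the mass of the term, so one of them is not bad. At that entry, $\mu a_0b_0\le2L!/g$. Hence $\mu\le32L^{2L}L!$, and
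$$m\ge\frac{N}{96\,L^{2L}L!}.\qquad∎$$
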